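# Short proofs for the divergence errors of smooth Barron-type density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth Barron-type estimator mixes a frequency polygon with a reference density. We give short, self-contained proofs of the results of Beirlant, Berlinet, Biau and Vajda (2002) on these estimators, one of them in a corrected form. Under the original conditions on the bin width and the mixing weight, consistency in expected information divergence holds for every density of finite entropy, without the original side condition. The bound $\mathrm O(n^{-3/4})$ on the expected $\chi^2$-divergence, for Barron's weight and smooth densities bounded away from zero, follows with explicit constants. The $\chi^2$-consistency theorem is false as printed, as we show by a density that vanishes on a set of positive measure. We prove it, again without its side condition, for almost everywhere positive densities, and more generally whenever the $\chi^2$-approximation error of the histogram tends to zero.

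**Key Words:** Barron-type estimators, frequency polygon, information divergence, $\chi^2$-divergence, exchangeability.

**AMS subject classification:** 62G07.

## 1 Introduction

Barron (1988) proposed mixing the histogram with a fixed reference density, so that an empty cell no longer causes an infinite information divergence. The resulting estimators were analyzed by Barron, Györfi and van der Meulen (1992) and, for the $\chi^2$-divergence, by Györfi, Liese, Vajda and van der Meulen (1998). Beirlant, Berlinet, Biau and Vajda (2002) made them continuous by using the frequency polygon (Scott 1985) in place of the histogram. Scricciolo (2015) discusses a Bayesian interpretation of this construction.

To be precise, let $\nu$ be the Lebesgue measure on $]0,1[$, and let $X_1,X_2,\ldots$ be independent with law $\mu$ and density $f=\mathrm d\mu/\mathrm d\nu$. This is the setting in which Beirlant et al. state their theorems. For a probability density $q$ that is positive $\mu$-a.s., put

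$$D(f,q)=\int\ln\frac fq\,\mathrm d\mu\qquad\text{and}\qquad\chi^2(f,q)=\int\frac fq\,\mathrm d\mu-1 .$$

Then $0\le D(f,q)\le\chi^2(f,q)$, and $\chi^2(f,q)=\int (f-q)^2/q\,\mathrm d\nu$ if $q$ is positive everywhere. Let $p_n$ be the frequency polygon of $X_1,\ldots,X_n$ on $m_n\le n$ cells of width $h_n=1/m_n$. The *smooth Barron-type estimator* is

$$f_{n,P}=(1-a_n)p_n+a_n,\qquad 0<a_n<1 .$$

Its consistency is studied under the conditions

$$h_n\to0,\qquad a_n\to0,\qquad\limsup_{n\to\infty}\frac1{na_nh_n}\le1, \tag{1.1}$$

which force $nh_n\to\infty$. Its rate is studied for Barron's weight

$$a_n=\frac1{nh_n+1}. \tag{1.2}$$

Like Beirlant et al., we compare $f_{n,P}$ with the mean polygon $\mathbf Ep_n$, and the mean polygon with $f$. Their argument has three laborious parts, and we replace each of them.

(a) *Approximation.* They invoke theorems of Csiszár (1973) and Györfi et al. (1998) for the histogram, and pass to the polygon by a convexity calculation on half-cells. This leaves remainder sums whose convergence to zero has to be assumed (their conditions (2.14) and (2.21)). We observe that *the polygon is at least half the histogram* and apply Fatou's lemma. No remainder arises, and neither external theorem is used.

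(b) *Sampling error.* They bound an inverse moment by reindexing a double multinomial sum and proving the concavity of a function of two variables. We obtain the same bound by adding one observation and using symmetry.

(c) *Rate.* They expand the cell probabilities, the slopes and the denominator separately, and import a boundary estimate. We note that the mean polygon is a local average of $f$, centered except on two half-cells, so that one Taylor inequality suffices.

The tools themselves are classical. The binomial case of the bound in (b) follows from Chao and Strawderman (1972). Adding an observation is the familiar leave-one-out device, which Mourtada and Gaïffas (2022), for example, apply to the risk of the add-one estimator. The use of Fatou's lemma in Section 2.2.2 is the argument behind the extended dominated convergence theorem of Pratt (1960).

Our Theorems 3.1 and 4.1 contain the theorems with the same numbers in Beirlant et al. **Their Theorem 3.2 is false as printed.** Its proof relies on a quoted statement about histograms, their (2.19), which can fail when $f$ vanishes on a set of positive measure. Our Theorem 3.2 gives their conclusion whenever that statement holds. In particular, it covers every almost everywhere positive density satisfying their hypotheses.

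Section 2 deals with approximation, Section 3 with consistency and Section 4 with the rate. The appendix contains the symmetry argument and the counterexample. The proofs of the three theorems do not depend on the counterexample.

**Convention** We write $\mathbf E$ for expectation over the observations and set $0/0=0$. Integrals are over $]0,1[$ unless otherwise indicated, and limits are taken as $n\to\infty$.

## 2 Smooth Barron-type density estimators

### 2.1 Construction

Let $\mathcal P_n$ be the partition into cells $A_{nj}=\,](j-1)h_n,jh_n]$ with midpoints $c_{nj}$, $1\le j\le m_n$. Let $w_{nj}$ be the function that equals $1$ at $c_{nj}$ and $0$ at the other midpoints, is affine between consecutive midpoints, and is constant on $]0,c_{n1}]$ and on $[c_{nm_n},1[$. These functions are nonnegative and sum to $1$. Each $w_{nj}$ has integral $h_n$ and is at least $1/2$ on $A_{nj}$.

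The frequency polygon interpolates the histogram heights with these weights, that is,

$$p_n(u)=\frac1n\sum_{i=1}^nK_n(u,X_i),\qquad\text{where } K_n(u,x)=\frac{w_{nj}(u)}{h_n}\ \text{ for }x\in A_{nj}.$$

The kernel $K_n$ is a probability density in each variable, and

$$0\le K_n\le\frac1{h_n},\qquad K_n(u,x)=0\ \text{ if }|x-u|>\frac{3h_n}2 . \tag{2.1}$$

### 2.2 Approximability

The mean histogram and the mean polygon are the densities

$$f_n^*(u)=\frac{\mu(A_{nj})}{h_n}\ \text{ for }u\in A_{nj},\qquad p_n^*(u)=\int K_n(u,x)f(x)\,\mathrm dx=\sum_jw_{nj}(u)\frac{\mu(A_{nj})}{h_n}.$$

Since $w_{nj}\ge1/2$ on $A_{nj}$,

$$p_n^*\ge\tfrac12f_n^* . \tag{2.2}$$

Hence, for fixed $n$, both densities are bounded above and away from zero on the cells of positive mass.

Assume for the rest of this section that $h_n\to0$. By (2.1), both $|p_n^*(u)-f(u)|$ and $|f_n^*(u)-f(u)|$ are at most

$$\frac1{h_n}\int_{|x-u|\le3h_n/2}|f(x)-f(u)|\,\mathrm dx .$$

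This tends to zero for almost every $u$, by the Lebesgue differentiation theorem. Thus

$$f_n^*\to f\quad\text{and}\quad p_n^*\to f\qquad\nu\text{-a.e.} \tag{2.3}$$

#### 2.2.1 The information divergence case

Suppose that $\int f\ln f\,\mathrm d\nu<\infty$. As $f_n^*$ is constant on cells, $\int\ln f_n^*\,\mathrm d\mu=\int f_n^*\ln f_n^*\,\mathrm d\nu$. Therefore

$$D(f,p_n^*)=\int f\ln f\,\mathrm d\nu-\int f_n^*\ln f_n^*\,\mathrm d\nu-\int\ln\frac{p_n^*}{f_n^*}\,\mathrm d\mu .$$

The second integrand is at least $-1/e$ and tends to $f\ln f$ $\nu$-a.e. The third is at least $-\ln2$ by (2.2) and tends to $0$ $\mu$-a.s. Fatou's lemma, applied to each, gives $\limsup D(f,p_n^*)\le0$, that is,

$$D(f,p_n^*)\to0 . \tag{2.4}$$

#### 2.2.2 The $\chi^2$-divergence case

Suppose that $\int f^2\,\mathrm d\nu<\infty$. By (2.2) and (2.3), the function $2f/f_n^*-f/p_n^*$ is nonnegative and tends to $1$ $\mu$-a.s. Its $\mu$-integral is $1+2\chi^2(f,f_n^*)-\chi^2(f,p_n^*)$, so Fatou's lemma gives

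$$\chi^2(f,p_n^*)\le2\chi^2(f,f_n^*)+\mathrm o(1). \tag{2.5}$$

We next relate $\chi^2(f,f_n^*)$ to the hypothesis of Beirlant et al. The partitions are called *$(\mu,\nu)$-approximating* if $\mathbf E_\nu(g\mid\mathcal P_n)\to g$ a.e. for every integrable $g$, and the functions

$$R_n=\frac{\mathbf E_\nu(f^2\mid\mathcal P_n)}{f_n^*}$$

are uniformly $\nu$-integrable. Here $\mathbf E_\nu(\,\cdot\mid\mathcal P_n)$ denotes averaging over cells. The first requirement is automatic when $h_n\to0$, as in (2.3).

We have $\int R_n\,\mathrm d\nu=1+\chi^2(f,f_n^*)$, and $R_n\to f$ a.e. on $\{f>0\}$. Under uniform integrability the integral of $R_n$ over $\{f>0\}$ therefore tends to $1$, and

$$\chi^2(f,f_n^*)=\int_{\{f=0\}}R_n\,\mathrm d\nu+\mathrm o(1). \tag{2.6}$$

## 3 Consistency

**Theorem 3.1.** *If $\int f\ln f\,\mathrm d\nu<\infty$ and (1.1) holds, then $\mathbf ED(f,f_{n,P})\to0$.*

**Proof** The sampling error is controlled by the following inequality. It is due to Beirlant et al., and Section 5.1 gives a direct proof.

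**Lemma 3.1.** *For every density $f$, every $n$ and every $u\in\,]0,1[$,*

$$\mathbf E\,\frac{p_n^*(u)}{f_{n,P}(u)}\le\kappa_n:=\frac n{(n+1)b_n},\qquad\text{where } b_n=\min\{1-a_n,\,na_nh_n\}.$$

For fixed $n$, the function $\ln(p_n^*/f_{n,P})$ is bounded on the cells of positive mass, uniformly in the sample. By Fubini's theorem, Jensen's inequality and the lemma,

$$0\le\mathbf ED(f,f_{n,P})=D(f,p_n^*)+\int\mathbf E\ln\frac{p_n^*}{f_{n,P}}\,\mathrm d\mu\le D(f,p_n^*)+\ln\kappa_n .$$

Condition (1.1) gives $\kappa_n\to1$, and (2.4) completes the proof. ∎

**Theorem 3.2.** *Assume that $\int f^2\,\mathrm d\nu<\infty$ and that (1.1) holds. Then $\mathbf E\chi^2(f,f_{n,P})\to0$ provided*

$$\chi^2(f,f_n^*)\to0 . \tag{3.1}$$

*For $(\mu,\nu)$-approximating partitions, (3.1) is equivalent to $\int_{\{f=0\}}R_n\,\mathrm d\nu\to0$. In particular, it then holds whenever $f>0$ a.e.*

**Proof** By Tonelli's theorem and Lemma 3.1, every density $f$ satisfies

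$$1+\mathbf E\chi^2(f,f_{n,P})=\int\frac f{p_n^*}\;\mathbf E\frac{p_n^*}{f_{n,P}}\,\mathrm d\mu\le\kappa_n\big(1+\chi^2(f,p_n^*)\big). \tag{3.2}$$

The right-hand side tends to $1$ by (1.1), (2.5) and (3.1). The remaining assertions follow from (2.6). ∎

**Remark 3.1.** For $(\mu,\nu)$-approximating partitions, (3.1) also holds if $\{f=0\}$ differs from an open set by a null set, because $R_n$ is eventually zero at each point of that open set. Section 5.2 shows that the proviso cannot be dropped for arbitrary zero sets.

## 4 Rate of convergence

**Theorem 4.1.** *Let $a_n$ be given by (1.2). For every density $f$,*

$$\mathbf E\chi^2(f,f_{n,P})\le\chi^2(f,p_n^*)+\frac{m_n-1}{n+1}\big(1+\chi^2(f,p_n^*)\big). \tag{4.1}$$

*Suppose in addition that $f$ is twice differentiable, with $f\ge\delta>0$, $|f'|\le L_1$ and $|f''|\le L_2$. Then*

$$\chi^2(f,p_n^*)\le\frac{L_1^2h_n^3+2L_2^2h_n^4}{\delta}, \tag{4.2}$$

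*and consequently*

$$\mathbf E\chi^2(f,f_{n,P})\le\frac{2L_1^2+4L_2^2}{\delta}\,h_n^3+\frac1{nh_n}. \tag{4.3}$$

*The order of $h_n^3+1/(nh_n)$ is smallest for $h_n\asymp n^{-1/4}$, and this choice gives $\mathbf E\chi^2(f,f_{n,P})=\mathrm O(n^{-3/4})$.*

**Proof** Under (1.2) we have $1-a_n=na_nh_n=n/(n+m_n)$. Thus $\kappa_n=1+(m_n-1)/(n+1)$, and (4.1) is (3.2).

For (4.2), fix $u$ and let $Y$ have density $K_n(u,\cdot)$. Then $p_n^*(u)=\mathbf Ef(Y)\ge\delta$.

If $c_{n1}\le u\le c_{nm_n}$, then $\mathbf EY=\sum_jw_{nj}(u)c_{nj}=u$, since linear interpolation reproduces the identity function. Taylor's inequality and (2.1) give

$$|p_n^*(u)-f(u)|=\big|\mathbf E\big[f(Y)-f(u)-f'(u)(Y-u)\big]\big|\le\frac{L_2}2\Big(\frac{3h_n}2\Big)^2=\frac98L_2h_n^2 .$$

The other points $u$ form a set of measure $h_n$. For them $Y$ lies in the cell of $u$, so $|p_n^*(u)-f(u)|\le L_1h_n$. Inserting both bounds into $\chi^2(f,p_n^*)\le\delta^{-1}\int(f-p_n^*)^2\,\mathrm d\nu$ proves (4.2).

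Finally, (4.3) follows from (4.1) and (4.2), because $(m_n-1)/(n+1)\le1/(nh_n)\le1$ and $h_n\le1$. ∎

**Remark 4.1.** Inequality (4.1) is slightly sharper than that of Beirlant et al., which has $m_n$ in place of $m_n-1$. Since $D\le\chi^2$, the bounds (4.1) and (4.3) also apply to $\mathbf ED(f,f_{n,P})$.

## 5 Appendix

### 5.1 Proof of Lemma 3.1

Put $W_i=h_nK_n(u,X_i)\in[0,1]$ for $1\le i\le n+1$. Then

$$nh_nf_{n,P}(u)=(1-a_n)(W_1+\cdots+W_n)+na_nh_n\ge b_n(W_1+\cdots+W_{n+1}).$$

The variable $W_{n+1}$ has mean $h_np_n^*(u)$ and is independent of $f_{n,P}(u)$. Hence

$$\mathbf E\frac{p_n^*(u)}{f_{n,P}(u)}=\mathbf E\frac{W_{n+1}}{h_nf_{n,P}(u)}\le\frac n{b_n}\,\mathbf E\frac{W_{n+1}}{W_1+\cdots+W_{n+1}}\le\frac n{(n+1)b_n}.$$

The last step holds because the $n+1$ ratios $W_i/(W_1+\cdots+W_{n+1})$ have the same law and sum to at most $1$. ∎

### 5.2 A counterexample to the printed $\chi^2$-consistency theorem

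Theorem 3.2 of Beirlant et al. asserts that $\mathbf E\chi^2(f,f_{n,P})\to0$ if $\int f^2\,\mathrm d\nu<\infty$, (1.1) holds, the partitions are $(\mu,\nu)$-approximating, and

$$\sum_{j=1}^{m_n-1}\big(d^-_{n(j+1)}-d^+_{nj}\big)\Big(\frac1{\mu(A_{nj})}-\frac1{\mu(A_{n(j+1)})}\Big)\to0 . \tag{5.1}$$

Here $d_{nj}^-$ and $d_{nj}^+$ are the integrals of $|u-c_{nj}|f^2(u)$ over the left and right halves of $A_{nj}$. We construct an example that satisfies all these hypotheses and has $\liminf\mathbf E\chi^2(f,f_{n,P})\ge5/4$.

*Construction.* For $k\ge1$ let $\varepsilon_k=4^{-k}$ and $M_k=4^{k^2}$. Let $S_k$ be the set of $u\in\,]0,1[$ such that the fractional part of $M_ku$ is less than $\varepsilon_k$. The union $S=\bigcup_kS_k$ has measure between $1/4$ and $1/3$. Take

$$f=\gamma\mathbf 1_S,\qquad\gamma=1/\nu(S)\in[3,4].$$

For large $n$, let $k=k(n)$ be the largest integer with $4^kM_k\le n$. Take $m_n=M_k$, and $a_n$ as in (1.2). Then $k\to\infty$ and $nh_n\ge4^k$, so (1.1) holds and $a_n\le\varepsilon_k$.

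Every cell meets $S_k$ in a set of measure $\varepsilon_kh_n$, whence

$$f_n^*\ge\gamma\varepsilon_k\ge3a_n . \tag{5.2}$$

Since $f^2=\gamma f$, we have $R_n\equiv\gamma$. The partitions are therefore $(\mu,\nu)$-approximating, although $\chi^2(f,f_n^*)=\gamma-1\ge2$.

*Regular cells.* Call a cell *regular* if it has the same $\mu$-mass as its neighbors. The set $\bigcup_{i\ge k}S_i$ has period $h_n$, while $\bigcup_{i<k}S_i$ is a union of at most $2M_{k-1}$ intervals. So a cell is regular unless it or a neighbor contains an endpoint of one of these intervals. The irregular cells thus have total length at most

$$12M_{k-1}/M_k=48\varepsilon_k^2 .$$

*Verification of (5.1).* The $j$th term vanishes if $A_{nj}$ is regular. Otherwise its absolute value is at most $h_n/(2\varepsilon_k)$, because $0\le d_{nj}^\pm\le\gamma^2h_n^2/8$, every cell has mass at least $\gamma\varepsilon_kh_n$, and $\gamma\le4$. The sum is therefore at most $24\varepsilon_k$ in absolute value, and tends to zero.

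*Failure of consistency.* Let $G_n$ be the union of the regular cells. On $G_n$ we have $p_n^*=f_n^*$, so (5.2) gives $\mathbf Ef_{n,P}\le f_n^*+a_n\le\frac43f_n^*$. By Jensen's inequality,

$$1+\mathbf E\chi^2(f,f_{n,P})\ge\int_{G_n}\frac{f^2}{\mathbf Ef_{n,P}}\,\mathrm d\nu\ge\frac34\int_{G_n}R_n\,\mathrm d\nu\ge\frac94\big(1-48\varepsilon_k^2\big).$$

Hence $\liminf\mathbf E\chi^2(f,f_{n,P})\ge5/4$. ∎

## References

Barron, A.R. (1988). The convergence in information of probability density estimators. *IEEE International Symposium on Information Theory*, Kobe, Japan.

Barron, A.R., Györfi, L. and van der Meulen, E.C. (1992). Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Transactions on Information Theory*, **38**, 1437–1454.

Beirlant, J., Berlinet, A., Biau, G. and Vajda, I. (2002). Divergence-type errors of smooth Barron-type density estimators. *Test*, **11**, 191–217.

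Chao, M.T. and Strawderman, W.E. (1972). Negative moments of positive random variables. *Journal of the American Statistical Association*, **67**, 429–431.

Csiszár, I. (1973). Generalized entropy and quantization problems. *Transactions of the Sixth Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, Academia, Prague, 159–174.

Györfi, L., Liese, F., Vajda, I. and van der Meulen, E.C. (1998). Distribution estimates consistent in $\chi^2$-divergence. *Statistics*, **32**, 31–57.

Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, **23**. arXiv:1912.10784.

Pratt, J.W. (1960). On interchanging limits and integrals. *Annals of Mathematical Statistics*, **31**, 74–77.

Scott, D.W. (1985). Frequency polygons: theory and application. *Journal of the American Statistical Association*, **80**, 348–354.

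Scricciolo, C. (2015). Bayesian adaptation. *Journal of Statistical Planning and Inference*, **166**, 87–101. arXiv:1407.2219.
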